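\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\newcommand{\uf}{\underline{f}}
\newcommand{\ub}{\underline{b}}
\newcommand{\uD}{\underline{D}}
\newcommand{\oD}{\overline{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The worst case optimal value of a basis stable interval absolute value linear program is computable in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
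\maketitle

\begin{abstract}
We study the worst case optimal value of an absolute value linear program with interval data. Under nondegenerate basis stability, Hlad\'{\i}k expressed this value through the solution of an absolute value equation. He asked whether nondegeneracy is needed and how hard the value is to compute. We answer both questions. The formula holds without nondegeneracy, and primal feasibility is needed at only one point. The value and a realization attaining it can be computed exactly in polynomial time, also for a degenerate basis. The algorithm reduces the problem to one discounted turn-based stochastic game, to which the recent polynomial algorithm for maximum norm contractions applies. Conversely, every such game with two actions per state is encoded by a nondegenerate basis stable problem. Without stability, the worst case optimal value can be irrational, and comparing it with a given number is $\Pi_2^p$-hard.
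\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Absolute value linear programming.}
An absolute value linear programming (AVLP) problem is a linear program whose constraints may also contain the absolute values of the variables. The model goes back to Mangasarian~\cite{Man}. We use the form of Hlad\'{\i}k and Hartman~\cite{HlaHar},
\begin{align}\label{avlp}
f(A,b,c,D)=\max\ c^Tx \st Ax-D|x|\leq b,
\end{align}
with $A,D\in\R^{m\times n}$ and $D\geq0$. Infeasible and unbounded problems have the values $-\infty$ and $\infty$, respectively. The feasible set is a finite union of polyhedra, so a finite optimal value is attained. We ask how small $f$ can be when the data are known only up to intervals.

\paragraph{Notation.}
The identity matrix is $I$, its $k$th column is $e_k$, and $e$ is the vector of ones. An index set used as a subscript selects rows. Absolute values, signs and inequalities are understood entrywise, with $\sgn(0)=1$. An interval matrix $\bm{A}=[\underline{A},\overline{A}]$ has midpoint $A_c$ and radius $A_\Delta$, and likewise for vectors. In statements about algorithms, the data are rational and written in binary, and the algorithms are deterministic.

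\paragraph{Preliminaries.}
We use Farkas' lemma, Gordan's theorem and polynomial solvability of linear programming (LP) problems~\cite{Sch}, together with three standard facts.
\begin{enumerate}[(F1)]
\item If $\tilde A+\tilde B\diag(s)$ is nonsingular for all $s\in[-1,1]^n$, then the equation $\tilde Ax+\tilde B|x|=\tilde b$ has exactly one solution for every $\tilde b$; see~\cite{WuShe}.
\item For all $x,x'\in\R^n$ there is $t\in[-1,1]^n$ with $|x|-|x'|=\diag(t)(x-x')$.
\item Let $Z$ be a Z-matrix, that is, a square matrix with nonpositive off-diagonal entries. If $Z^Tz>0$ for some $z>0$, then $Z$ is nonsingular and $Z^{-1}\geq0$; see~\cite{FiePta}.
\end{enumerate}

\paragraph{Interval AVLP problem.}
The input consists of interval data $\bm{A},\bm{b},\bm{c},\bm{D}$ with $\uD\geq0$. A choice of real data from these intervals is a \emph{realization}, and the \emph{worst case optimal value} is
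\[
\uf=\inf\{f(A,b,c,D);\ A\in\bm{A},\ b\in\bm{b},\ c\in\bm{c},\ D\in\bm{D}\}.
\]
The best case optimal value $\overline{f}$ is the corresponding supremum. Put
\[
\psi(x)\coloneqq c_c^Tx-c_\Delta^T|x|,\qquad F(x)\coloneqq A_cx+(A_\Delta-\uD)|x|,
\]
and, following~\cite{Hla25},
\begin{align}\label{robust}
\uf^L\coloneqq\max\ \psi(x)\st F(x)\leq\ub.
\end{align}
For $s\in[-1,1]^n$ we write
\[
A(s)\coloneqq A_c+A_\Delta\diag(s),\quad c(s)\coloneqq c_c-\diag(s)c_\Delta,\quad
f_s\coloneqq f(A(s),\ub,c(s),\uD).
\]
Every realization satisfies $c^Tx\geq\psi(x)$ and $Ax-D|x|\leq F(x)$. Hence
\begin{align}\label{bounds}
\uf^L\leq\uf\leq f_s\qquad\mbox{for all } s\in[-1,1]^n.
\end{align}

\paragraph{Earlier work.}
Basis stability is a classical assumption in interval linear programming~\cite{Bee,Hla14}, and Hlad\'{\i}k~\cite{Hla25} carried it over to AVLP. Let $B$ be a set of $n$ row indices, let $N$ be its complement, and let $\bm{A}^*$ be the interval matrix with midpoint $A_c$ and radius $A_\Delta+\oD$. The problem is \emph{$B$-stable} if for all $A\in\bm{A}^*$, $b\in\bm{b}$ and $c\in\bm{c}$ the matrix $A_B$ is nonsingular and
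\begin{align}\label{bstab}
A_NA_B^{-1}b_B\leq b_N,\qquad A_B^{-T}c\geq0.
\end{align}
It is \emph{nondegenerate} $B$-stable if the second inequality is always strict.

The main result of~\cite{Hla25}, Theorem~2 there, states that under nondegenerate $B$-stability we have $\uf=\uf^L=\psi(x^*)$, where $x^*$ is the unique solution of $F_B(x)=\ub_B$. That paper also obtains $\overline{f}$ from one LP problem under $B$-stability. For $\uf$, it notes polynomial solvability in special cases: when $c_\Delta=0$ and the entries of $(A_\Delta-\uD)_B$ are all of one sign, and when $\bm{A}^*_B$ satisfies a spectral radius or a singular value condition. It ends with three questions. Is there a closed form for $\uf$ in general? What is the complexity of computing $\uf$ under (nondegenerate) $B$-stability? Is nondegeneracy essential? We know of no later work on them.

\paragraph{The goal: A weaker assumption and a polynomial algorithm.}
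We strengthen Hlad\'{\i}k's theorem in two ways. Theorem~\ref{thmFormula} proves its conclusion without nondegeneracy, and with the first condition in~\eqref{bstab} replaced by feasibility of the single point~$x^*$. Our main result, Theorem~\ref{thmPoly}, computes $\uf$ and a worst case realization in polynomial time under this weaker assumption. This settles the second and third questions. As to the first, Section~\ref{secGen} rules out a formula of the kind known for~$\overline{f}$.

Theorem~\ref{thmPoly} is proved by a reduction to a stochastic game. The game is then solved by a 2026 algorithm of OpenAI~\cite{OpenAI}, which we quote as Theorem~A. Theorem~\ref{thmConverse} shows that any polynomial algorithm for our problem must also solve these games.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General results}\label{secGen}

\paragraph{Irrational values.}
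The best case optimal value is a maximum of $2^n$ optimal values of LP problems, whose data are rational if the input is~\cite[Proposition~1]{Hla25}. No finite combination of minima and maxima of such values can describe~$\uf$.

\begin{example}
Consider the problem
\[
\max\ x_2\st -1\leq x_1\leq x_2,\ \ x_1+x_2-2|x_1|\leq0,\ \ \bm{a}x_1+x_2-|x_1|\leq1,
\]
where $\bm{a}=[\frac14,1]$, and fix $a\in\bm{a}$. If $x_1\geq0$, then $x_2=x_1$, and the best value is~$1/a$. If $-1\leq x_1\leq0$, then the upper bound on $x_2$ is $\min\{3|x_1|,\,1+(1+a)|x_1|\}$, and the best value is $2+a$. So the optimal value is $\max\{1/a,\,2+a\}$. It is smallest at $a=\sqrt2-1$, and $\uf=1+\sqrt2$.
\end{example}

\paragraph{Hardness.}
The general problem is hard for the second level of the polynomial hierarchy.

\begin{proposition}\label{propHard}
Deciding whether $\uf$ is at least a given integer is $\Pi_2^p$-hard, even if $b$, $c$ and $D$ are fixed real data.
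\end{proposition}

\begin{proof}
It is $\Pi_2^p$-complete to decide a sentence $\forall x_1,\dots,x_k\,\exists x_{k+1},\dots,x_\nu:\Phi$, where $\Phi$ is a conjunction of clauses with three literals each~\cite{Wra}. Encode true and false by $1$ and $-1$, so that each literal becomes $x_j$ or $-x_j$. Consider
\begin{align*}
\max\ e^Tx+4\nu\zeta\st &x\leq e,\ \ \zeta\leq1,\ \ -x\leq e,\ \ -|x|\leq-e,\\
&[-1,1]\,x_j\leq0\quad(j=1,\dots,k),\\
&2\zeta-\ell_1-\ell_2-\ell_3\leq3\quad\mbox{for each clause }\ell_1\vee\ell_2\vee\ell_3.
\end{align*}
Feasible points have $x\in\{\pm1\}^\nu$. The largest admissible $\zeta$ is $1$ if $x$ satisfies $\Phi$, and $0$ otherwise. Every realization of the interval constraints admits some values of $x_1,\dots,x_k$. Any prescribed values $x_1^0,\dots,x_k^0$ are forced by the coefficients $-x_1^0,\dots,-x_k^0$. Thus $\uf\geq3\nu$ if the sentence is true, and $\uf\leq\nu$ if it is false.
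\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Basis stability}

\paragraph{A weaker form of stability.}
From now on the index set $B$ is given. We abbreviate
\[
M\coloneqq(A_c)_B,\quad P\coloneqq(A_\Delta)_B,\quad Q\coloneqq\uD_B,\quad h\coloneqq\ub_B,
\]
and we put $M(s,t)\coloneqq M+P\diag(s)-Q\diag(t)$. The equation $F_B(x)=\ub_B$ reads
\begin{align}\label{gave}
Mx+(P-Q)|x|=h.
\end{align}

\begin{definition}
The basis $B$ is \emph{dual stable} if for all $s,t\in[-1,1]^n$ the matrix $M(s,t)$ is nonsingular and
\[
y(s,t)\coloneqq M(s,t)^{-T}c(s)\geq0.
\]
In this case \eqref{gave} has a unique solution $x^*$ by (F1), and we put $s^*\coloneqq\sgn(x^*)$. The problem is \emph{$B$-semistable} if $B$ is dual stable and $F_N(x^*)\leq\ub_N$. Both properties are called \emph{nondegenerate} if $y(s,t)>0$ for all $s,t\in[-1,1]^n$.
\end{definition}

\begin{proposition}\label{propImplies}
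A (nondegenerate) $B$-stable problem is (nondegenerate) $B$-semistable.
\end{proposition}

\begin{proof}
Since $M(s,t)\in\bm{A}^*_B$ and $c(s)\in\bm{c}$, the basis is (nondegenerate) dual stable. The matrix $A\coloneqq A_c+(A_\Delta-\uD)\diag(s^*)$ lies in $\bm{A}^*$ and satisfies $Ax^*=F(x^*)$. So $x^*=A_B^{-1}\ub_B$, and the first condition in~\eqref{bstab} gives $F_N(x^*)\leq\ub_N$.
\end{proof}

The converse fails, because semistability allows the optimal basis to change.

\begin{example}\label{exSemi}
Consider
\[
\max\ x\st[2,3]\,x-|x|\leq2,\ \ x\leq\tfrac32,
\]
with $B=\{1\}$. Here $M(s,t)\in[1,4]$ and $x^*=1$, so the problem is nondegenerate $B$-semistable. The first entry of $\bm{A}^*$ is $[1,4]$. At its upper end the only optimal basis is $\{1\}$, and at its lower end it is $\{2\}$. Hence the problem is not stable for any basis.
\end{example}

\paragraph{Worst case optimal value.}
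The following theorem contains Theorems~1 and~2 of~\cite{Hla25} and extends them to degenerate bases.

\begin{theorem}\label{thmFormula}
Let $B$ be dual stable.
\begin{enumerate}[(i)]
\item The point $x^*$ maximizes $\psi(x)$ subject to $F_B(x)\leq h$, and it minimizes $\psi(x)$ subject to $F_B(x)\geq h$.
\item The point $x^*$ is an optimal solution of
\begin{align}\label{basicReal}
\max\ c(s^*)^Tx\st A(s^*)_Bx-Q|x|\leq h,
\end{align}
and $\uf\leq f_{s^*}\leq\psi(x^*)$.
\item If the problem is $B$-semistable, then $x^*$ is optimal in~\eqref{robust} and
\[
\uf=\uf^L=f_{s^*}=c_c^Tx^*-c_\Delta^T|x^*|.
\]
\item If $B$ is nondegenerate dual stable and $\uf=\psi(x^*)$, then the problem is $B$-semistable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\in\R^n$. By (F2), choose $t\in[-1,1]^n$ with $|x|-|x^*|=\diag(t)(x-x^*)$.

(i) We have $F_B(x)-h=M(t,t)(x-x^*)$, and therefore
\[
\psi(x)-\psi(x^*)=c(t)^T(x-x^*)=y(t,t)^T\big(F_B(x)-h\big).
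\]
Both claims follow from $y(t,t)\geq0$.

(ii) We have $A(s^*)_Bx^*-Q|x^*|=h$ and $c(s^*)^Tx^*=\psi(x^*)$. Hence
\begin{align}
A(s^*)_Bx-Q|x|-h&=M(s^*,t)(x-x^*),\label{resid}\\
c(s^*)^Tx-\psi(x^*)&=y(s^*,t)^T\big(A(s^*)_Bx-Q|x|-h\big).\label{key}
\end{align}
So $x^*$ is optimal in~\eqref{basicReal}. Adding the nonbasic constraints cannot increase the optimal value, which gives $f_{s^*}\leq\psi(x^*)$.

(iii) Now $x^*$ is feasible in~\eqref{robust}. By~\eqref{bounds} and (ii),
$\psi(x^*)\leq\uf^L\leq\uf\leq f_{s^*}\leq\psi(x^*)$.

(iv) By (ii), $f_{s^*}=\psi(x^*)$. Let $x$ be an optimal solution of the realization defining~$f_{s^*}$. The left-hand side of~\eqref{key} is zero, the vector~\eqref{resid} is nonpositive, and $y(s^*,t)>0$. Thus the vector~\eqref{resid} vanishes and $x=x^*$. Feasibility of $x^*$ for this realization means $F(x^*)\leq\ub$.
\end{proof}

Feasibility of $x^*$ cannot be dropped from the algorithmic results below either. In the proof of Proposition~\ref{propHard}, the constraints $x\leq e$ and $\zeta\leq1$ form a nondegenerate dual stable basis, so the problem stays $\Pi_2^p$-hard when such a basis is given. The sign condition in dual stability is necessary in the following sense.

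\begin{proposition}
Let $M(s,t)$ be nonsingular for all $s,t\in[-1,1]^n$. If for every $h\in\R^n$ the solution $x^*$ of~\eqref{gave} is optimal in~\eqref{basicReal}, then $B$ is dual stable.
\end{proposition}

\begin{proof}
Suppose that $y\coloneqq y(s^0,t^0)$ has a negative entry. Choose $w<0$ with $y^Tw>0$, and put $d\coloneqq M(s^0,t^0)^{-1}w$ and $s\coloneqq-\sgn(d)$. Then
\begin{align*}
A(s)_Bd-Q|d|&=Md-(P+Q)|d|\leq M(s^0,t^0)d=w<0,\\
c(s)^Td&=c_c^Td+c_\Delta^T|d|\geq c(s^0)^Td=y^Tw>0.
\end{align*}
For $\delta>0$ and $h\coloneqq F_B(\delta s)$ we get $x^*=\delta s$ and $s^*=s$. Both $h$ and $c(s)^Tx^*$ tend to zero with~$\delta$. So for small $\delta$, the point $d$ is feasible in~\eqref{basicReal} and better than~$x^*$.
\end{proof}

\paragraph{Testing dual stability.}
Nondegenerate dual stability can be recognized by linear programming. We use a description of the Oettli--Prager type~\cite{OetPra} and a connectedness argument in the spirit of Jansson~\cite{Jan}.

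\begin{proposition}\label{propTest}
The basis $B$ is nondegenerate dual stable if and only if the polyhedron
\[
Y\coloneqq\{y\geq0;\ |M^Ty-c_c|\leq(P+Q)^Ty+c_\Delta\}
\]
is nonempty, bounded, and contains only positive vectors. This can be checked in polynomial time.
\end{proposition}

\begin{proof}
The system $M(s,t)^Ty=c(s)$ can be written as
\begin{align}\label{dualEq}
M^Ty+\diag(s)(P^Ty+c_\Delta)-\diag(t)Q^Ty=c_c.
\end{align}
So $Y$ consists of the vectors $y\geq0$ that solve~\eqref{dualEq} for some $s,t\in[-1,1]^n$. Under nondegenerate dual stability, $Y$ is the image of a cube under the continuous positive map $y(s,t)$, and it has the stated properties.

Conversely, let $Y$ have these properties. Let $\Omega$ be the set of $(s,t)\in[-1,1]^{2n}$ for which \eqref{dualEq} has a nonnegative solution. Since $Y$ is nonempty and compact, $\Omega$ is nonempty and closed. Let $(s,t)\in\Omega$. If $M(s,t)$ were singular, a line of solutions would meet the boundary of the nonnegative orthant, giving a vector in $Y$ with a zero entry. So $M(s,t)$ is nonsingular and $y(s,t)>0$. Both properties persist near $(s,t)$. Hence $\Omega$ is also open in the cube, and it is the whole cube.

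The test consists of maximizing $e^Ty$ and minimizing each $y_i$ over~$Y$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity under basis stability}

Theorem~\ref{thmFormula} alone does not yield a polynomial algorithm. For instance, take $m=n$, $\bm{c}=0$, $A_\Delta=0$ and $\bm{D}=I$. Then $B$-stability says only that all matrices in $[M-I,M+I]$ are nonsingular, and no polynomial method is known for solving $Mx-|x|=h$ under this condition. We therefore isolate the part of~\eqref{gave} on which $\psi(x^*)$ depends. After a perturbation and a change of variables, this part becomes the optimality equation of a game.

\paragraph{Stochastic games.}
A \emph{game} with $r$ states consists of $\eps\in\{\pm1\}^r$, rewards $\rho^+,\rho^-\in\R^r$, and nonnegative matrices $\Pi^+,\Pi^-\in\R^{r\times r}$ with all row sums less than one. Its operator is
\[
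\mathcal{S}(v)_k\coloneqq
\begin{cases}
\max\{(\rho^++\Pi^+v)_k,\ (\rho^-+\Pi^-v)_k\}&\mbox{if }\eps_k=1,\\
\min\{(\rho^++\Pi^+v)_k,\ (\rho^-+\Pi^-v)_k\}&\mbox{if }\eps_k=-1.
\end{cases}
\]
This map is a contraction in the maximum norm, and its unique fixed point $v^*$ is the \emph{value} of the game. These are the discounted, or stopping, stochastic games of Shapley~\cite{Sha} in which one player chooses between two actions in each state. Their complexity was a long-standing problem~\cite{Con}, settled by the following result of OpenAI~\cite{OpenAI}. We quote it in the form proved by Lu, Xiao and Fang~\cite[Lemma~4]{LXF}; see also \cite[Theorem~4.1]{Fea} and, for games, \cite[Theorem~1.1]{ACIT}.

\begin{theoremA}
Let $\Phi\colon[-1,1]^r\to[-1,1]^r$ be nonexpansive in the maximum norm, and suppose that an oracle evaluates $\Phi$ at dyadic points to any requested accuracy. A dyadic point $v$ with $\|\Phi(v)-v\|_\infty\leq2^{-k}$ can be found in time polynomial in $r$ and $k$, including the lengths of all queries and answers.
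\end{theoremA}

We use Theorem~A only through the following known consequence.

\begin{lemma}\label{lemSolve}
The value of a game can be computed exactly in polynomial time.
\end{lemma}

\begin{proof}
Let $\gamma<1$ be the largest row sum of $\Pi^\pm$, and let $\eta\coloneqq(1+\max_\pm\|\rho^\pm\|_\infty)/(1-\gamma)$. Theorem~A applies to $\Phi(v)\coloneqq\mathcal{S}(\eta v)/\eta$ and returns $v$ with $\|\eta v-v^*\|_\infty\leq\eta2^{-k}/(1-\gamma)$. The vector $v^*$ solves a nonsingular linear system with rows taken from the systems $(I-\Pi^\pm)v=\rho^\pm$. So its entries are rationals of polynomial length. For a polynomially large $k$, they are recovered by continued fractions~\cite[Chapter~6]{Sch}.
\end{proof}

\paragraph{Separating the two absolute values.}
Let $B$ be dual stable. The term $P|x|$ in~\eqref{gave} comes from the choice of the worst realization, and the term $-Q|x|$ from the choice of the best orthant. We give them separate variables, which will belong to different players. Define
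\[
R\coloneqq\begin{pmatrix}P&Q\end{pmatrix},\quad
E\coloneqq\begin{pmatrix}I\\I\end{pmatrix},\quad
\eps\coloneqq\begin{pmatrix}e\\-e\end{pmatrix},\quad
u^*\coloneqq\begin{pmatrix}|x^*|\\-|x^*|\end{pmatrix},
\]
and
\[
H\coloneqq EM^{-1}R,\quad q\coloneqq EM^{-1}h,\quad
g\coloneqq R^TM^{-T}c_c+\begin{pmatrix}c_\Delta\\0\end{pmatrix}.
\]
Equation~\eqref{gave} says that $x^*=M^{-1}(h-Ru^*)$. Consequently,
\begin{align}\label{lifted}
Ex^*=q-Hu^*,\qquad u^*=\diag(\eps)|q-Hu^*|,\qquad \psi(x^*)=c_c^TM^{-1}h-g^Tu^*.
\end{align}

For $\sigma=(s^T,-t^T)^T\in[-1,1]^{2n}$, put
\[
z(\sigma)\coloneqq R^Ty(s,t)+\begin{pmatrix}c_\Delta\\0\end{pmatrix}.
\]
Then $z(\sigma)\geq0$ and $z(0)=g$. Equation~\eqref{dualEq} reads $M^Ty(s,t)+E^T\diag(\sigma)z(\sigma)=c_c$. Multiplying it by $R^TM^{-T}$ and adding $(c_\Delta^T,0^T)^T$ to both sides, we obtain
\begin{align}\label{zEq}
\big(I+H^T\diag(\sigma)\big)z(\sigma)=g.
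\end{align}
Further, $M(s,t)=M+R\diag(\sigma)E$, so Sylvester's determinant identity gives
\begin{align}\label{detEq}
\det\big(I+\diag(\sigma)H\big)=\frac{\det M(s,t)}{\det M}>0.
\end{align}
The ratio is positive because it never vanishes on the cube and equals one at the origin.

\paragraph{Removing degeneracy.}
Call a pair $(C,p)\in\R^{r\times r}\times\R^r$ \emph{positive} if for every $\sigma\in[-1,1]^r$ the matrix $I+\diag(\sigma)C$ is nonsingular and
\[
\big(I+\diag(\sigma)C\big)^{-T}p>0.
\]
By~\eqref{zEq} and~\eqref{detEq}, the pair $(H,g)$ has this property except that the inequality may not be strict. Let
\[
K\coloneqq\{k;\ g_k>0\},\qquad r\coloneqq|K|,
\]
and let $G$ be the principal submatrix of $H$ indexed by~$K$. By~\eqref{lifted}, the number $\psi(x^*)$ is determined by~$u^*_K$.

\begin{lemma}\label{lemDeg}
Let $B$ be dual stable.
\begin{enumerate}[(i)]
\item If $l\notin K$, then $z_l(\sigma)=0$ for all $\sigma\in[-1,1]^{2n}$, and $H_{kl}=0$ for all $k\in K$.
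\item We have $\det(I+\diag(\sigma)G)>0$ for all $\sigma\in[-1,1]^r$. The pair $(\theta G,g_K)$ is positive for every $\theta\in(0,1)$.
\item The vector $u^*_K$ is the only solution of
\begin{align}\label{reduced}
u=\diag(\eps_K)|q_K-Gu|.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\pi_k(\sigma)\coloneqq z_k(\sigma)\det(I+\diag(\sigma)H)$, which is nonnegative on the cube. By~\eqref{zEq} and Cramer's rule, $\pi_k(\sigma)$ is the determinant of $I+H^T\diag(\sigma)$ with the $k$th column replaced by~$g$. Each $\sigma_j$ occurs in at most one column, so $\pi_k$ is affine in each variable separately. Hence
\[
\pi_k(\sigma)=\sum_{\tau\in\{\pm1\}^{2n}}\pi_k(\tau)\prod_{j=1}^{2n}\frac{1+\tau_j\sigma_j}{2}.
\]
It follows that $z_k$ is either identically zero or positive on the whole open cube. Since $z_k(0)=g_k$, the second case occurs exactly for $k\in K$.

Now let $k\in K$, $l\notin K$ and $\sigma\coloneqq\frac12e_k$. The $l$th equation of~\eqref{zEq} becomes $\frac12H_{kl}z_k(\sigma)=0$, and so $H_{kl}=0$.

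(ii) Let $\sigma\in[-1,1]^{2n}$ vanish outside~$K$. Then $\det(I+\diag(\sigma_K)G)=\det(I+\diag(\sigma)H)$, which is positive by~\eqref{detEq}. The equations of~\eqref{zEq} indexed by $K$, taken at $\theta\sigma$, read
\[
\big(I+\diag(\sigma_K)\theta G\big)^Tz_K(\theta\sigma)=g_K.
\]
The point $\theta\sigma$ lies in the open cube, so $z_K(\theta\sigma)>0$.

(iii) By (i) and~\eqref{lifted}, $u^*_K$ solves~\eqref{reduced}. If $u$ is any solution, then (F2) gives $\sigma\in[-1,1]^r$ with $(I+\diag(\sigma)G)(u-u^*_K)=0$. By (ii), $u=u^*_K$.
\end{proof}

The factor $\theta$ can be chosen so that no information is lost.

\begin{lemma}\label{lemRound}
Let $B$ be dual stable and $r\geq1$. Let $\lambda,\mu$ be positive integers such that $\lambda G$ and $\lambda q_K$ are integral and all entries of $G$ and $q_K$ lie in $[-\mu,\mu]$. Put
\[
\theta\coloneqq1-\frac{1}{2r\cdot r!\,(2\lambda\mu)^r}.
\]
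Suppose that $\tilde u=\diag(\eps_K)|q_K-\theta G\tilde u|$, and let $\sigma\coloneqq\diag(\eps_K)\sgn(q_K-\theta G\tilde u)$. Then
\[
u^*_K=\big(I+\diag(\sigma)G\big)^{-1}\diag(\sigma)q_K.
\]
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, let $u(\tau)\coloneqq(I+\tau\diag(\sigma)G)^{-1}\diag(\sigma)q_K$. Then $u(\theta)=\tilde u$. Fix $k\in K$. By Cramer's rule,
\[
\eps_ku_k(\tau)=\frac{\chi(\tau)}{\det(I+\tau\diag(\sigma)G)},
\]
and the denominator is positive by Lemma~\ref{lemDeg}(ii). Up to sign, $\chi(\tau)$ is a determinant of order $r$ with entries affine in~$\tau$. On $[0,1]$, these entries and their derivatives are at most $2\mu$ in absolute value. Thus $|\chi'(\tau)|\leq r\cdot r!\,(2\mu)^r$.

Since $\eps_k\tilde u_k\geq0$, we have $\chi(\theta)\geq0$, and hence $\chi(1)\geq-\frac12\lambda^{-r}$. But $\lambda^r\chi(1)$ is an integer, so $\chi(1)\geq0$. Therefore $u\coloneqq u(1)$ satisfies $\diag(\eps_K)u\geq0$ and $u=\diag(\sigma)(q_K-Gu)$. This gives $\diag(\eps_K)u=|u|=|q_K-Gu|$, and Lemma~\ref{lemDeg}(iii) yields $u=u^*_K$.
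\end{proof}

\paragraph{Reduction to a game.}
The next change of variables is borrowed from linear complementarity. It underlies the characterization of hidden Minkowski matrices by Pang and Chandrasekaran~\cite{PanCha} and Morris and Lawrence~\cite{MorLaw}, and Klaus~\cite{Kla} used it to relate these matrices to one- and two-player games. We prove the version that we need.

\begin{lemma}\label{lemGame}
Let $(C,p)$ be a positive pair of order $r$, let $a\in\R^r$, and let $\eps\in\{\pm1\}^r$. In polynomial time, one can construct a matrix $T$ and a game with $r$ states and value $v^*$ such that $u=Tv^*$ solves
\[
u=\diag(\eps)|a-Cu|.
\]
\end{lemma}

\begin{proof}
For vectors $\alpha,\beta\geq0$ there is $\sigma\in[-1,1]^r$ with $\alpha-\beta=\diag(\sigma)(\alpha+\beta)$, and then
\begin{align}\label{mix}
(I+C)^T\alpha+(I-C)^T\beta=\big(I+\diag(\sigma)C\big)^T(\alpha+\beta).
\end{align}
Below, a condition containing $\pm$ is required for both signs.

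First, for each $l\in\{1,\dots,r\}$, the system
\begin{align}\label{lpW}
p^Tw=1,\qquad\big((I\pm C)w\big)_k\leq0\quad(k\neq l)
\end{align}
has a solution~$w^l$. Otherwise, by Farkas' lemma, $p$ equals the vector~\eqref{mix} for some $\alpha,\beta\geq0$ with $\alpha_l=\beta_l=0$. Then $(I+\diag(\sigma)C)^{-T}p=\alpha+\beta$ has a zero entry, contrary to positivity.

Second, the system
\begin{align}\label{lpD}
(I\pm C)d\geq e
\end{align}
has a solution~$d$. Otherwise, by Gordan's theorem, the vector~\eqref{mix} vanishes for some $\alpha,\beta\geq0$ with $\alpha+\beta\neq0$, contrary to nonsingularity.

Find these solutions by linear programming, and let $W$ have columns $w^1,\dots,w^r$. Both $(I\pm C)W$ are Z-matrices. The vector $z\coloneqq(I+C)^{-T}p$ is positive, and $z^T(I+C)W=p^TW=e^T$. By (F3), the matrix $(I+C)W$ has a nonnegative inverse. So $W$ is nonsingular and
\[
\omega\coloneqq W^{-1}d=\big((I+C)W\big)^{-1}(I+C)d>0.
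\]
Thus $Z^\pm\coloneqq(I\pm C)W\diag(\omega)$ are Z-matrices with $Z^\pm e=(I\pm C)d\geq e$. Let $\kappa\geq1$ be the largest of their diagonal entries, and define
\[
T\coloneqq\frac1\kappa W\diag(\omega),\qquad\Pi^\pm\coloneqq I-\frac1\kappa Z^\pm,\qquad\rho^\pm\coloneqq\pm a.
\]
The matrices $\Pi^\pm$ are nonnegative with row sums at most $1-1/\kappa$, so these data and $\eps$ form a game. For $u=Tv$ we have $\rho^\pm+\Pi^\pm v=v-u\pm(a-Cu)$. Hence
\[
\mathcal{S}(v)=v-u+\diag(\eps)|a-Cu|,
\]
and $\mathcal{S}(v^*)=v^*$ is the required equation.
\end{proof}

\paragraph{The polynomial algorithm.}
We can now prove the main result.

\begin{theorem}\label{thmPoly}
Given an interval AVLP problem and a dual stable basis $B$, one can compute in polynomial time the number $\psi(x^*)$ and a vector $s\in\{\pm1\}^n$ with $f_s\leq\psi(x^*)$. If $B$ is nondegenerate dual stable, then $x^*$ is computed as well.

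If the problem is $B$-semistable, and in particular if it is $B$-stable, then
\[
\uf=f_s=\psi(x^*).
\]
So the worst case optimal value and a realization attaining it are computable in polynomial time, whether or not the basis is degenerate.
\end{theorem}

\begin{proof}
Compute $H$, $q$, $g$ and~$K$. If $K\neq\emptyset$, find $u^*_K$ as follows. Take $\theta$ from Lemma~\ref{lemRound}, with $\lambda$ and $\mu$ of polynomial length; then $\theta$ has polynomial length, too. By Lemma~\ref{lemDeg}(ii), the pair $(\theta G,g_K)$ is positive. Apply Lemma~\ref{lemGame} to this pair and the vectors $q_K$ and $\eps_K$. The resulting game has at most $2n$ states, and Lemma~\ref{lemSolve} gives its value~$v^*$. Lemma~\ref{lemRound} with $\tilde u\coloneqq Tv^*$ then yields~$u^*_K$. By~\eqref{lifted},
\[
\psi(x^*)=c_c^TM^{-1}h-g_K^Tu^*_K,
\]
where the last term is zero if $K=\emptyset$.

Next we construct~$s$. For $j\leq n$ with $j\in K$, the entry $x^*_j=(q-Hu^*)_j$ depends only on $u^*_K$ by Lemma~\ref{lemDeg}(i). For these $j$ put $s_j\coloneqq\sgn(x^*_j)=s^*_j$, and for the other $j$ put $s_j\coloneqq1$. Let $x\in\R^n$, and take $t$ as in~\eqref{key}. Write $y\coloneqq y(s^*,t)$. By Lemma~\ref{lemDeg}(i), we have $(P^Ty+c_\Delta)_j=0$ whenever $s_j\neq s^*_j$. Hence
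\[
c(s)-A(s)_B^Ty=c(s^*)-A(s^*)_B^Ty,
\]
and \eqref{key} turns into
\[
c(s)^Tx-\psi(x^*)=y^T\big(A(s)_Bx-Q|x|-h\big).
\]
Since $y\geq0$, we conclude that $f_s\leq\psi(x^*)$.

Suppose that $B$ is nondegenerate dual stable. Then $M^{-T}c_c>0$, and since $R\geq0$, the equality $g_l=0$ forces the $l$th column of $R$ to vanish. So $x^*=M^{-1}(h-Ru^*)$ is determined by~$u^*_K$.

Finally, under $B$-semistability, \eqref{bounds} and Theorem~\ref{thmFormula}(iii) give $\uf\leq f_s\leq\psi(x^*)=\uf$. The $B$-stable case is covered by Proposition~\ref{propImplies}.
\end{proof}

Together with the LP formula for $\overline{f}$ in \cite[Proposition~4]{Hla25}, this makes both ends of the optimal value range computable in polynomial time under $B$-stability. In the nondegenerate case, the algorithm can also verify its own assumption.

\begin{corollary}
Given any interval AVLP problem and an index set $B$, one can decide in polynomial time whether the problem is nondegenerate $B$-semistable. If it is, one obtains $\uf$ and a point that is feasible, with objective value at least $\uf$, in every realization.
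\end{corollary}

\begin{proof}
Apply Proposition~\ref{propTest}, compute $x^*$ by Theorem~\ref{thmPoly}, and check $F_N(x^*)\leq\ub_N$. By Theorem~\ref{thmFormula}(iii), the required point is~$x^*$.
\end{proof}

\begin{example}
We return to Example~\ref{exSemi}, where $M=\frac52$, $P=\frac12$, $Q=1$ and $h=2$. Thus
\[
H=\frac15\begin{pmatrix}1&2\\1&2\end{pmatrix},\quad
q=\frac15\begin{pmatrix}4\\4\end{pmatrix},\quad
g=\frac15\begin{pmatrix}1\\2\end{pmatrix}.
\]
The pair $(H,g)$ is already positive, so no perturbation is needed. Systems~\eqref{lpW} and~\eqref{lpD} are solved by $w^1=(7,-1)^T$, $w^2=(-1,3)^T$ and $d=\frac52e$. This gives $\omega=(\frac12,1)^T$, $\kappa=4$, and the game
\[
v_1=\max\big\{\tfrac45,\ -\tfrac45+\tfrac14v_1+\tfrac12v_2\big\},\qquad
v_2=\min\big\{\tfrac45,\ -\tfrac45+\tfrac14v_1+\tfrac12v_2\big\}.
\]
Its value is $v^*=(\frac45,-\frac65)^T$. We obtain $u^*=Tv^*=(1,-1)^T$ and $\uf=\frac45-g^Tu^*=1$.
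\end{example}

\paragraph{Reduction from a game.}
Stochastic games are known to reduce to P-matrix complementarity problems~\cite{GarRus,JurSav}, and thus to uniquely solvable absolute value equations. We show that they already occur under the stronger assumption of~\cite{Hla25}.

\begin{theorem}\label{thmConverse}
Given a game with $r$ states and value $v^*$, and a vector $p>0$, one can construct in polynomial time a nondegenerate $B$-stable interval AVLP problem with $m=n=2r$ and $\uf=p^Tv^*$.
\end{theorem}

\begin{proof}
Write $\Pi^\pm=\Pi_0\pm\Pi_1$ and $\rho^\pm=\rho_0\pm\rho_1$, so that
\[
\mathcal{S}(v)=\rho_0+\Pi_0v+\diag(\eps)|\rho_1+\Pi_1v|.
\]
Let $J\coloneqq\frac12(I-\diag(\eps))$. Maximize $p^Tv$ over $v,w\in\R^r$ subject to
\begin{align*}
(I-\Pi_0-2\Pi_1)v+[2I-J,\,2I+J]\,w-(I-J)|w|&\leq\rho_0+2\rho_1,\\
(I-\Pi_0+2\Pi_1)v+[-2I-J,\,-2I+J]\,w-(I-J)|w|&\leq\rho_0-2\rho_1.
\end{align*}
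Let $B$ consist of all rows, so that the first condition in~\eqref{bstab} is vacuous. Every $A\in\bm{A}^*$ has the form
\[
A=\begin{pmatrix}I-\Pi_0-2\Pi_1&\diag(\alpha)\\I-\Pi_0+2\Pi_1&-\diag(\beta)\end{pmatrix},\qquad\alpha,\beta\in[1,3]^r.
\]
Consider the system $A^Ty=(p^T,0^T)^T$. Split $y$ into halves $y^+,y^-$, and put $z\coloneqq y^++y^-$. The last $r$ equations are equivalent to
\[
y^+_k=\frac{\beta_kz_k}{\alpha_k+\beta_k},\qquad y^-_k=\frac{\alpha_kz_k}{\alpha_k+\beta_k}\qquad(k=1,\dots,r).
\]
The first $r$ equations then become $(I-\Pi)^Tz=p$, where
\[
\Pi\coloneqq\Pi_0+\diag(\tau)\Pi_1,\qquad\tau_k\coloneqq\frac{2(\beta_k-\alpha_k)}{\alpha_k+\beta_k}\in[-1,1].
\]
Each row of $\Pi$ is a convex combination of the corresponding rows of $\Pi^+$ and~$\Pi^-$. So the only solution is $z=\sum_{i\geq0}(\Pi^T)^ip\geq p>0$. Hence $A$ is nonsingular and $y>0$, which proves nondegenerate $B$-stability.

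Since $J-(I-J)=-\diag(\eps)$, adding and subtracting the two blocks of~\eqref{gave} gives
\[
v=\rho_0+\Pi_0v+\diag(\eps)|w|,\qquad w=\rho_1+\Pi_1v.
\]
Thus $v=v^*$, and $\uf=p^Tv^*$ by Theorem~\ref{thmFormula}(iii).
\end{proof}

The choices $p=e$ and $p=e+e_k$ recover $v^*$ from $r+1$ worst case optimal values. Therefore, independently of Theorem~A, solving games is polynomial-time Turing equivalent to computing $\uf$ under any one of three assumptions: nondegenerate $B$-stability, $B$-stability, and $B$-semistability.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

The formula $\uf=\uf^L=\psi(x^*)$ needs only dual stability of the basis and feasibility of the point~$x^*$. Under these assumptions, the worst case optimal value and a worst case realization are obtained from polynomially many linear systems and one stochastic game with at most $2n$ states, and hence in polynomial time. If feasibility of $x^*$ is dropped, the problem becomes $\Pi_2^p$-hard.

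Several questions remain. The running time inherits a polynomial of high degree from Theorem~A, so in practice the game may be better solved by strategy iteration. We do not obtain a strongly polynomial bound; by Theorem~\ref{thmConverse}, such a bound would carry over to the games. Finally, the basis is part of our input. Under $B$-stability it is an optimal basis of the LP problem with data $A_c,b_c,c_c$, but under semistability it need not be, and we do not know how hard it is to find.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{ACIT}
A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke.
Approximating the values of concurrent stochastic games in polynomial time.
Preprint arXiv:2612.28612, 2026.

\bibitem{Bee}
H.~Beeck.
Linear programming with inexact data.
Technical report TUM-ISU-7830, Technical University of Munich, 1978.

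\bibitem{Con}
A.~Condon.
The complexity of stochastic games.
{\em Inf. Comput.}, 96(2):203--224, 1992.

\bibitem{Fea}
J.~Fearnley.
How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time.
Preprint arXiv:2612.02217, 2026.

\bibitem{FiePta}
M.~Fiedler and V.~Pt\'ak.
On matrices with non-positive off-diagonal elements and positive principal minors.
{\em Czechoslovak Math. J.}, 12(3):382--400, 1962.

\bibitem{GarRus}
B.~G\"artner and L.~R\"ust.
Simple stochastic games and P-matrix generalized linear complementarity problems.
In {\em Fundamentals of Computation Theory}, volume 3623 of {\em LNCS}, pages 209--220. Springer, 2005.

\bibitem{Hla14}
M.~Hlad\'{\i}k.
How to determine basis stability in interval linear programming.
{\em Optim. Lett.}, 8(1):375--389, 2014.

\bibitem{Hla25}
M.~Hlad\'{\i}k.
Range of optimal values in absolute value linear programming with interval data.
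Preprint arXiv:2510.04604, 2025.

\bibitem{HlaHar}
M.~Hlad\'{\i}k and D.~Hartman.
Absolute value linear programming.
Preprint arXiv:2307.03510, 2023.

\bibitem{Jan}
C.~Jansson.
Calculation of exact bounds for the solution set of linear interval systems.
{\em Linear Algebra Appl.}, 251:321--340, 1997.

\bibitem{JurSav}
M.~Jurdzi\'nski and R.~Savani.
A simple P-matrix linear complementarity problem for discounted games.
In {\em Logic and Theory of Algorithms}, volume 5028 of {\em LNCS}, pages 283--293. Springer, 2008.

\bibitem{Kla}
L.~Klaus.
A strongly polynomial reduction for linear programs over grids.
Preprint arXiv:1405.1827, 2014.

\bibitem{LXF}
T.~Lu, H.~Xiao, and Q.~Fang.
A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions.
Preprint arXiv:2611.35463, 2026.

\bibitem{Man}
O.~L. Mangasarian.
Absolute value programming.
{\em Comput. Optim. Appl.}, 36(1):43--53, 2007.

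\bibitem{MorLaw}
W.~D. Morris, Jr. and J.~Lawrence.
Geometric properties of hidden Minkowski matrices.
{\em SIAM J. Matrix Anal. Appl.}, 10(2):229--232, 1989.

\bibitem{OetPra}
W.~Oettli and W.~Prager.
Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides.
{\em Numer. Math.}, 6:405--409, 1964.

\bibitem{OpenAI}
OpenAI.
Strongly polynomial linear programming.
Preprint, 2026. Cited through \cite{ACIT,Fea,LXF}.

\bibitem{PanCha}
J.-S. Pang and R.~Chandrasekaran.
Linear complementarity problems solvable by a polynomially bounded pivoting algorithm.
{\em Math. Program. Study}, 25:13--27, 1985.

\bibitem{Sch}
A.~Schrijver.
{\em Theory of Linear and Integer Programming}.
Wiley, Chichester, 1986.

\bibitem{Sha}
L.~S. Shapley.
Stochastic games.
{\em Proc. Natl. Acad. Sci. USA}, 39(10):1095--1100, 1953.

\bibitem{Wra}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
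{\em Theor. Comput. Sci.}, 3(1):23--33, 1976.

\bibitem{WuShe}
S.~Wu and S.~Shen.
On the unique solution of the generalized absolute value equation.
{\em Optim. Lett.}, 15:2017--2024, 2021.

\end{thebibliography}

\end{document}
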